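# Softmax Gating Beyond Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gating mechanism should settle on the best mixture of behaviors, and do so in a predictable time. Rossi, Centorrino, Bullo and Russo proved that the softmax gradient flow does this when its cost is convex. Here we show that the cost may be nonconvex, provided the total energy, cost minus entropy, remains convex. If a fraction $\mu\in(0,1]$ of the curvature of the entropy survives, then at time $t$ the energy gap is at most
$$\Bigl(1+8\,\frac{1-\mu}{\mu}\Bigr)\exp\Bigl(-\frac{\mu}{\max\{\mu,1-\mu\}}\,\frac t\tau\Bigr)$$
times its initial value, where $\tau$ is the time scale of the flow. This holds in every dimension, from every initial condition, and for every continuously differentiable cost. The case $\mu=1$ is the convex theorem. Its uniform rate $1/\tau$ persists if and only if $\mu\ge1/2$. As $\mu\to0$, our rate is asymptotically optimal and our prefactor has the optimal order. Convergence still holds at $\mu=0$ and can fail for every $\mu<0$. Applications include products of experts and mixtures penalized for indecision.

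## I. Introduction

A drone that must pass to the left or to the right of an obstacle may do worse by blending two good controllers than by using either one. An agent that multiplies its policies, instead of averaging them, can meet the same difficulty. In such situations the cost of a composition is not convex in the composition weights, and it is unclear whether a gating dynamics still finds the best weights quickly.

Rossi, Centorrino, Bullo and Russo [1] derive softmax gating from an entropy-regularized objective. Their main convergence result (Theorem 1 of their Supplemental Material) assumes a convex cost and gives the rates $1/\tau$ for the energy and $1/(2\tau)$ for the weights. Their flow is the logit dynamics of evolutionary game theory [2]. On spaces of measures it is called entropic fictitious play, and the same energy rate is known there under convexity [3,4].

The global rates we know of for nonconvex costs come from making the softmax response a contraction. Lascu and Majka [5] do this at sufficiently high temperature, in terms of bounds on the gradient and on its Lipschitz constant. For affine payoffs, Wang [6] finds the sharp spectral-norm condition for contraction. For symmetric interactions, Wang also proves uniqueness of the equilibrium under a one-sided eigenvalue condition. Contraction conditions of this kind restrict positive curvature as well as negative curvature, so they do not contain the convex theorem.

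We prove a theorem that contains the convex one and extends it to the whole range in which the energy is convex. The hypothesis is strong convexity relative to the entropy, in the sense of Lu, Freund and Nesterov [7]. It has been used for other dynamics, notably for mirror descent flows [8] and, by Chizat, Colombo and Fernández-Real [9], for Wasserstein gradient flows. The distinction between a critical $1/t$ regime and a faster regime above it appears in [9].

For the softmax flow, the proofs in [1,4] compare the dissipation with the energy gap. We show that no such comparison holds uniformly once $\mu<1$. Our remedy is a second energy, which adds a bounded penalty on the weights that are below their optimal values. Adding a distance from the minimizer to the objective is a classical device for Euclidean projected gradient flows [10,11]. The new ingredients are the one-sided bounded penalty, the scalar inequality it satisfies, and a family of slow examples.

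## II. Results

Let $\Delta_n$ be the probability simplex, $\mathsf H(x)=-\sum_ix_i\ln x_i$ the entropy, and $D_{\rm KL}$ the Kullback–Leibler divergence. Fix $\varepsilon,\tau>0$ and a cost $\mathsf F$ that is continuously differentiable near $\Delta_n$. The flow and its energy are
$$\tau\dot x=-x+S(x),\qquad S(x)=\operatorname{softmax}\bigl(-\varepsilon^{-1}\nabla\mathsf F(x)\bigr),\qquad V=\mathsf F-\varepsilon\mathsf H.\tag{1}$$
A *trajectory* is any solution of (1) with $x(0)\in\Delta_n$. Boundary initial conditions are allowed, and uniqueness of solutions is not needed. We write $E=V-\min_{\Delta_n}V$ for the energy gap and $E(t)$ for its value at $x(t)$. Proofs are given in Sec. IV and the Supplemental Material.

### A. A Convexity Margin for the Energy

**Definition 1.** Let $\mu\le1$. The energy has *margin* $\mu$ if
$$V+\mu\varepsilon\mathsf H=\mathsf F-(1-\mu)\varepsilon\mathsf H\quad\text{is convex on }\Delta_n.$$

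Margin $1$ means that $\mathsf F$ is convex, as in [1]. Margin $0$ means that $V$ is convex. If $\mathsf F-\varepsilon_c\mathsf H$ is convex for some $\varepsilon_c\ge0$, then the energy at temperature $\varepsilon$ has margin $1-\varepsilon_c/\varepsilon$.

One cannot reduce to the convex case by absorbing part of the entropy into $\mathsf F$. Doing so preserves $V$ but changes the flow (1).

For $\mu\in(0,1]$ the minimizer $x^\star$ is unique and has positive entries (Sec. IV). We set
$$C_\mu=1+8\,\frac{1-\mu}{\mu},\qquad \lambda_\mu=\frac{\mu}{\max\{\mu,1-\mu\}}.$$

### B. The Flow Admits a Second Energy

For $\rho>0$, define
$$\varphi(\rho)=\begin{cases}-\ln\rho-(1-\rho)-\tfrac12(1-\rho)^2,&\rho<1,\\0,&\rho\ge1,\end{cases}\qquad f(\rho)=8(1-\mu)\bigl(1-e^{-\lambda_\mu\varphi(\rho)/8}\bigr).\tag{2}$$
The function $f$ is nonnegative and $C^1$ on $(0,\infty)$, and extends continuously by $f(0)=8(1-\mu)$. The second energy is
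$$U(x)=E(x)+\varepsilon\sum_{i}x_i^\star f(x_i/x_i^\star).$$
When a useful weight is nearly zero, $V$ may decrease very slowly even though that weight is growing fast in relative terms. The added term records this progress.

**Lemma 1 (Dissipation of the second energy).** *Suppose the energy has margin $\mu\in(0,1]$. Then $E\le U\le C_\mu E$ on $\Delta_n$, and every trajectory satisfies*
$$\tau\frac{d}{dt}U(x(t))\le-\lambda_\mu U(x(t))\qquad\text{for all }t>0.$$

### C. Convergence Does Not Require a Convex Cost

**Theorem 1 (Convergence under a convexity margin).** *Suppose the energy has margin $\mu\in[0,1]$. The following statements hold for every trajectory and every $t\ge0$.*

1. *(Uniform bound.) If $\mu>0$, then*
$$E(t)\le C_\mu e^{-\lambda_\mu t/\tau}E(0),\qquad \|x(t)-x^\star\|_1\le\sqrt{\frac{2C_\mu E(0)}{\mu\varepsilon}}\;e^{-\lambda_\mu t/(2\tau)}.\tag{3}$$

2. *(Long-time bound.) If $\mu>0$, put $B=\max\Bigl\{1,\ \frac{1+\mu}{\min_ix_i^\star}\sqrt{\frac{2C_\mu E(0)}{\mu\varepsilon}}\Bigr\}$. Then*
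$$E(t)\le(eB)^4e^{-2\mu t/\tau}E(0),\qquad\|x(t)-x^\star\|_1\le(eB)^2\sqrt{\frac{2E(0)}{\mu\varepsilon}}\;e^{-\mu t/\tau}.\tag{4}$$

3. *(Critical case.) If $\mu=0$, then the trajectory converges to a minimizer of $V$. For every minimizer $x^\star$,*
$$E(t)\le\frac{E(0)+\varepsilon D_{\rm KL}(x^\star\|x(0))}{1+t/\tau}.$$

Since $C_1=\lambda_1=1$ and $\|\cdot\|_2\le\|\cdot\|_1$, item 1 at $\mu=1$ gives the theorem of [1] with its constants. The same rates hold for all $\mu\ge1/2$, with $C_\mu\le9$. The cost can therefore cancel half of the curvature of the entropy without reducing the uniform rate.

The exponents in item 2 are those that linearization suggests for a twice differentiable cost. The bound (4) is global and needs no second derivative, but its prefactor depends on the problem.

### D. The Thresholds Are Sharp

Call a pair of positive numbers $(C,\lambda)$ *admissible for $\mu$* if $E(t)\le Ce^{-\lambda t/\tau}E(0)$ for every dimension, every energy with margin $\mu$, every trajectory and every $t\ge0$. Let $\lambda^\star(\mu)$ be the supremum of $\lambda$ over admissible pairs.

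**Theorem 2 (Sharpness).**

1. *For each $\mu\in(0,1]$, both exponents in (4) are attained. For $\mu=0$, convergence need not be exponential. For each $\mu<0$, there can be an equilibrium that is not a minimizer.*
2. *For $\mu\in(0,1]$, we have $\lambda_\mu\le\lambda^\star(\mu)\le\min\{1,2\mu\}$. In particular, $\lambda^\star(\mu)=1$ if and only if $\mu\ge1/2$.*
3. *For $\mu\in(0,1)$, no pair $(1,\lambda)$ is admissible.*
4. *For $\mu\in(0,1/7)$,*
$$\lambda^\star(\mu)\le\mu\,\frac{\ln(2/\mu)}{\ln(1/(7\mu))},$$
*so $\lambda^\star(\mu)/\lambda_\mu\to1$ as $\mu\to0$. Moreover, every admissible pair with $\lambda\ge\mu$ has $C\ge1/(70\mu)$.*

Item 3 rules out any uniform inequality $\tau\dot E\le-\lambda E$, which is why we need a second energy. Item 4 shows that (3) and (4) describe different phenomena near the critical temperature. Each fixed problem eventually converges at rate at least $2\mu/\tau$, while the best uniform rate is only about $\mu/\tau$. In the slow examples, the weights form a chain in which each one suppresses the next until it has itself recovered.

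### E. Nonconvex Policy Composition

Let $\pi^1,\dots,\pi^n$ be positive probability vectors on a finite action set, let $\Pi$ be the matrix with these columns, and let $s$ be a vector of action costs. The cost in [1] is $s^\top p-\mathsf H(p)$, evaluated at the mixture $p=\Pi x$. Below, $\operatorname{osc}$ denotes maximum minus minimum over actions, and $a_+=\max\{a,0\}$.

**Corollary 1.** *In each case below, Theorem 1 applies for every $\varepsilon\ge\varepsilon_c$, with $\mu=1-\varepsilon_c/\varepsilon$. The uniform energy rate $1/\tau$ holds whenever $\varepsilon\ge2\varepsilon_c$.*

1. *(Penalized indecision.) $\mathsf F(x)=s^\top\Pi x+\beta\,\mathsf H(\Pi x)$ with $\beta\ge0$, and $\varepsilon_c=\beta$.*
2. *(Product of experts.) $\mathsf F(x)=s^\top p_x-\mathsf H(p_x)$ with $p_x\propto\prod_i(\pi^i)^{x_i}$, and $\varepsilon_c=(R-1)_+D^2/16$. Here $R=\max_i\operatorname{osc}(\ln\pi^i+s)$ and $D=\max_{i,j}\operatorname{osc}\ln(\pi^i/\pi^j)$.*
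3. *(Symmetric interactions.) $\mathsf F(x)=-\frac12x^\top Ax-c^\top x$ with $A=A^\top$, and $\varepsilon_c=\alpha_+/2$. Here $\alpha$ is the maximum of $v^\top Av$ over Euclidean unit vectors with $\sum_iv_i=0$.*

In item 1 the cost is concave, and its Hessian can be arbitrarily large when the primitives are nearly deterministic. The constants $C_\mu$ and $\lambda_\mu$ do not depend on the primitives. Item 2 treats an architecture proposed in the Discussion of [1], where the cost was still required to be convex. Item 3 gives exponential convergence throughout the uniqueness regime of [6, Theorem 2], with no restriction on the negative eigenvalues of $A$.

## III. Discussion

The guarantees for softmax gating are governed by the curvature of the total energy, and there are two exact thresholds. Convergence to a minimizer is guaranteed precisely for margins $\mu\ge0$. The uniform rate of the convex case is guaranteed precisely for $\mu\ge1/2$. These statements concern whole classes of costs, and a particular cost may behave better.

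For fixed $\mu\in(0,1/2)$ we have not found the exact value of $\lambda^\star(\mu)$. Theorem 2 determines it within a factor $2(1-\mu)$, and asymptotically at both ends of the interval. The constant $8$ in $C_\mu$ is not optimized. Like the theorem of [1], our results concern the flow (1). Whether $U$ also controls its neural implementation at finite time-scale separation remains open.

## IV. Materials and Methods

### A. Normalization and Well-Posedness

Replacing $\mathsf F$ by $\mathsf F/\varepsilon$ and $t$ by $t/\tau$, we assume $\varepsilon=\tau=1$ in the proofs of the lemmas and theorems. Solutions exist by Peano's theorem and satisfy
$$x(t)=e^{-t}x(0)+\int_0^te^{-(t-r)}S(x(r))\,dr.\tag{5}$$
They therefore stay in $\Delta_n$, exist for all $t\ge0$, and have positive entries for $t>0$.

Every minimizer of $V$ has positive entries. Indeed, a step of size $r$ from a boundary point toward the barycenter changes $\mathsf F$ by $O(r)$ and increases $\mathsf H$ by order $r\ln(1/r)$.

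### B. Coordinates Relative to the Optimum

Fix a minimizer $x^\star$. For $x$ with positive entries, put
$$\rho_i=x_i/x_i^\star,\qquad z_i=1-\rho_i,\qquad\ell_i=\ln\bigl(S_i(x)/x_i\bigr).$$
We use the nonnegative functions $k(\rho)=\rho-1-\ln\rho$ and $\psi(\rho)=\rho\ln\rho-\rho+1$, for which
$$D_{\rm KL}(x^\star\|x)=\sum_ix_i^\star k(\rho_i),\qquad D_{\rm KL}(x\|x^\star)=\sum_ix_i^\star\psi(\rho_i).$$
The vector $\nabla V(x)+\ell$ is a multiple of the all-ones vector. Hence, for $t>0$,
$$\dot\rho_i=\rho_i(e^{\ell_i}-1),\qquad\dot E=-\sum_i(S_i-x_i)\ell_i=-\sum_ix_i^\star\rho_i\ell_i(e^{\ell_i}-1)\le0.\tag{6}$$
The second formula is the dissipation identity used in [1,4].

Margin $\mu$ gives $V(y)\ge V(x)+\nabla V(x)^\top(y-x)+\mu D_{\rm KL}(y\|x)$ whenever $x$ has positive entries. Applying this at $x^\star$, and then at $x$ with $y=x^\star$, yields
$$\mu\sum_ix_i^\star\psi(\rho_i)\ \le\ E(x)\ \le\ \sum_ix_i^\star\bigl(z_i\ell_i-\mu k(\rho_i)\bigr).\tag{7}$$
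The left inequality holds on all of $\Delta_n$. For $\mu>0$ it shows that the minimizer is unique and, by Pinsker's inequality, that
$$\|x-x^\star\|_1^2\le2E(x)/\mu.\tag{8}$$

### C. Reduction to a Scalar Inequality

Formulas (6) and (7) are sums over coordinates with the same weights $x_i^\star$. Lemma 1 therefore reduces to a statement about two real variables.

**Lemma 2.** *Let $\mu\in(0,1]$ and $\lambda=\lambda_\mu$, let $f$ be as in (2), and put $b(\rho)=-\rho f'(\rho)$. For all $\rho>0$ and $\ell\in\mathbb R$, with $z=1-\rho$,*
$$\lambda\bigl(z\ell+f(\rho)-\mu k(\rho)\bigr)\le\bigl(b(\rho)+\rho\ell\bigr)(e^\ell-1).\tag{9}$$
*Moreover, $f(\rho)\le8(1-\mu)\psi(\rho)$.*

## Supplemental Material: Proofs of the Statements

### Proof of Lemma 2

In Steps 1–3 we assume $\mu\le1/2$. Then
$$\lambda(1-\mu)=\mu,\qquad\lambda=\mu(1+\lambda),\qquad\mu\le\lambda\le2\mu\le1.$$
For $\rho<1$ we have $\varphi=k-z^2/2\ge0$ and $\varphi'=-z^2/\rho$. With $y=\lambda\varphi/8$, this gives $b=\mu z^2e^{-y}$.

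*Step 1: $\rho\ge1$.* Here $f=b=0$. If $\ell\ge0$, the left side of (9) is nonpositive and the right side is nonnegative.

Suppose $\ell=-m<0$. Put $\sigma=e^{-m}$ and $r=1-\lambda(1-1/\rho)\in(0,1]$. Since $k(\rho)/\rho=\psi(1/\rho)$, division by $\rho$ turns (9) into
$$(\sigma-r)m\le\lambda\mu\,\psi(1/\rho).\tag{10}$$
We may assume $\sigma>r$. The convex function $-\ln u$ lies above its tangent at $\sigma$, and this tangent vanishes at $\sigma(1+m)\le1$. Hence
$$\psi(r)=\int_r^1(-\ln u)\,du\ge\int_r^{\sigma(1+m)}\Bigl(m-\frac{u-\sigma}{\sigma}\Bigr)du=\frac{(\sigma-r+\sigma m)^2}{2\sigma}\ge2(\sigma-r)m.$$
The series $\psi(1-a)=\sum_{j\ge2}a^j/(j(j-1))$ gives $\psi(r)\le\lambda^2\psi(1/\rho)$. As $\lambda^2/2\le\lambda\mu$, (10) follows.

*Step 2: $\rho<1$ and $\ell\le0$.* We have $f\le8(1-\mu)y=\mu\varphi\le\mu k$, so the left side of (9) is at most $\lambda z\ell$. Since $0\le b\le\lambda z$, the right side is at least $b(e^\ell-1)\ge b\ell\ge\lambda z\ell$.

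*Step 3: $\rho<1$ and $\ell>0$.* Put $\eta=z^2/8$. Since
$$\lambda(\mu k-f)=\tfrac12\lambda\mu z^2+8\mu(y-1+e^{-y}),$$
inequality (9) is equivalent to
$$\lambda z\ell\le\tfrac12\lambda\mu z^2+\rho\ell(e^\ell-1)+8\mu Q,\qquad Q=\eta e^{\ell-y}+(1-\eta)e^{-y}+y-1.\tag{11}$$

We bound $Q$ from below by the Gibbs variational inequality. For $q\in(0,1)$, let $J(q)=q\ln\frac q\eta+(1-q)\ln\frac{1-q}{1-\eta}$. From $e^u\ge1+u$,
$$\eta e^{\ell-y}\ge q\Bigl(1+\ell-y-\ln\frac q\eta\Bigr),\qquad(1-\eta)e^{-y}\ge(1-q)\Bigl(1-y-\ln\frac{1-q}{1-\eta}\Bigr).$$
Adding these gives $Q\ge q\ell-J(q)$.

Choose $q=\eta(1+\lambda d)$, where $d=z/(2-z)$. Note that $z^2\le d<1$. For $u\in[0,1]$ we have $1/(1+u)\le1-u/2$ and $\eta(1+u)\le1/4$. Taylor's formula then gives
$$J(\eta(1+d))=\int_0^d(d-u)\Bigl(\frac{\eta}{1+u}+\frac{\eta^2}{1-\eta(1+u)}\Bigr)du\le\eta\Bigl(\frac{d^2}2-\frac{d^3}{12}+\frac{2\eta d^2}{3}\Bigr)\le\frac{\eta d^2}{2},$$
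where the last step uses $2\eta/3=z^2/12\le d/12$. Since $J$ is convex and $J(\eta)=0$, we get $J(q)\le\lambda\eta d^2/2$. Thus
$$8\mu Q\ge\mu z^2(1+\lambda d)\ell-\tfrac12\lambda\mu z^2d^2.$$

Because $\ell(e^\ell-1)\ge\ell^2$, (11) follows once we prove
$$a\ell-\rho\ell^2\le\tfrac12\lambda\mu z^2(1-d^2),\qquad a=\lambda z-\mu z^2(1+\lambda d).\tag{12}$$
Using $\lambda=\mu(1+\lambda)$, we find $a=\mu z\rho(1+\lambda\gamma)$, where $\gamma=(2+z)/(2-z)\ge1$. The quotient $(1+\lambda\gamma)^2/(1+\lambda)$ increases with $\lambda$, so it is at most its value at $\lambda=1$. Therefore
$$a\ell-\rho\ell^2\le\frac{a^2}{4\rho}=\frac{\lambda\mu z^2\rho}{4}\,\frac{(1+\lambda\gamma)^2}{1+\lambda}\le\frac{\lambda\mu z^2\rho\,(1+\gamma)^2}{8}=\frac{2\lambda\mu z^2\rho}{(2-z)^2}.$$
This is (12), because $1-d^2=4\rho/(2-z)^2$.

*Step 4: $1/2\le\mu\le1$.* Now $\lambda=1$, and both sides of (9) are affine in $\mu$. The endpoint $\mu=1/2$ has been proved. At $\mu=1$ we have $f=b=0$, and the right side minus the left side equals $k(\rho e^\ell)+\rho\,\psi(e^\ell)\ge0$. So (9) holds on the whole interval.

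*Step 5: the bound on $f$.* Only $\rho<1$ matters. Put $L=-\ln\rho$. The inequality $2\ln u\le u-1/u$ for $u\ge1$, together with $z=1-e^{-L}\ge L/(1+L)$, gives $2\ln(1+L)\le L+z$. Since $k=L-z$, this says that $\rho(1+L)\le e^{-k/2}$. Hence
$$1-e^{-\lambda\varphi/8}\le1-e^{-k/2}\le1-\rho(1+L)=\psi(\rho).\qquad\blacksquare$$

### Proof of Lemma 1

The bound $0\le f\le8(1-\mu)\psi$ extends to $\rho=0$ by continuity. With the left inequality in (7), it gives $E\le U\le C_\mu E$.

For $t>0$, (6) and the right inequality in (7) give
$$\dot U+\lambda_\mu U\le\sum_ix_i^\star\Bigl[\lambda_\mu\bigl(z_i\ell_i+f(\rho_i)-\mu k(\rho_i)\bigr)-\bigl(b(\rho_i)+\rho_i\ell_i\bigr)(e^{\ell_i}-1)\Bigr].$$
Each bracket is nonpositive by (9). $\blacksquare$

### Proof of Theorem 1

*Item 1.* The function $U$ is continuous on all of $\Delta_n$, so Lemma 1 can be integrated from $t=0$, even from a boundary point. This yields
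$$E(t)\le U(x(t))\le e^{-\lambda_\mu t}U(x(0))\le C_\mu e^{-\lambda_\mu t}E(0).$$
The bound on the weights follows from (8).

*Item 2.* Fix $t>0$ and let $\delta=\max_i|z_i|$. Suppose first that $2(1+\mu)\delta<1$, and put $\theta=2\mu\bigl(1-2(1+\mu)\delta\bigr)$. In each coordinate,
$$\ell(e^\ell-1)\ge\frac{\ell^2}{1+|\ell|},\qquad\rho-\theta|z|\ge1-(1+2\mu)\delta>0,\qquad k(\rho)\ge\frac{z^2}{2(1+\delta)}.$$
Also $\theta(1+\delta)\le2\mu\bigl(1-(1+2\mu)\delta\bigr)$. Consequently,
$$\theta z\ell-\rho\ell(e^\ell-1)\le\frac{\theta|z||\ell|-(\rho-\theta|z|)\ell^2}{1+|\ell|}\le\frac{\theta^2z^2}{4\bigl(1-(1+2\mu)\delta\bigr)}\le\theta\mu k(\rho).$$
Summing with weights $x_i^\star$ and using (6) and (7) gives $\dot E\le-\theta E$. Since $\dot E\le0$ in any case,
$$\dot E\le-2\mu\bigl(1-\min\{1,2(1+\mu)\delta\}\bigr)E\qquad\text{for all }t>0.$$

The entries of $x-x^\star$ sum to zero, so $\delta\le\|x-x^\star\|_1/(2\min_ix_i^\star)$. By item 1, $2(1+\mu)\delta\le Be^{-\lambda_\mu t/2}$. Furthermore,
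$$2\mu\int_0^\infty\min\{1,Be^{-\lambda_\mu t/2}\}\,dt=\frac{4\mu}{\lambda_\mu}(1+\ln B)\le4\ln(eB).$$
Grönwall's inequality and (8) now give (4).

*Item 3.* Fix a minimizer $x^\star$ and let $K=D_{\rm KL}(x^\star\|x)$. For $t>0$,
$$\dot K=-\sum_ix_i^\star(e^{\ell_i}-1)\le-\sum_ix_i^\star\ell_i,\qquad\dot E=-D_{\rm KL}(S\|x)+\sum_ix_i\ell_i\le\sum_ix_i\ell_i.$$
By (7), $\dot E+\dot K\le-\sum_ix_i^\star z_i\ell_i\le-E$. Since $E$ is nonincreasing,
$$(1+t)E(t)\le E(t)+\int_0^tE(r)\,dr\le E(0)+K(0).$$
This is the stated bound, which is trivial when $K(0)=\infty$.

Applying the bound from time $1$, where $K$ is finite, shows that $E(t)\to0$ on every trajectory. Any cluster point $\bar x$ is thus a minimizer and has positive entries. Taking $x^\star=\bar x$, the function $E+K$ is nonincreasing and tends to zero along a sequence of times. It therefore tends to zero, and $x(t)\to\bar x$. $\blacksquare$

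### Proof of Theorem 2

*Item 1.* We use the Curie–Weiss model, which is also the boundary example in [6]. Take $n=2$, $m=x_1-x_2$ and $\mathsf F=-\frac12(1-\mu)m^2$. The second derivative of $-\mathsf H$ in $m$ is $1/(1-m^2)\ge1$, so the energy has margin $\mu$. We have
$$\dot m=\tanh((1-\mu)m)-m,\qquad V=-\ln2+\tfrac12\mu m^2+\tfrac1{12}m^4+O(m^6).$$

If $\mu>0$ and $m(0)\ne0$, then $|m(t)|\le e^{-\mu t}$ and $\frac d{dt}\ln|m|=-\mu+O(m^2)$. Hence $e^{\mu t}m(t)$ and $e^{2\mu t}E(t)$ have finite nonzero limits.

If $\mu=0$ and $m(0)\ne0$, then $m\to0$ and $\dot m=-m^3/3+O(m^5)$. Hence $m^2\sim3/(2t)$, and $E$ decays polynomially.

If $\mu<0$, then $m=0$ is an equilibrium and a strict local maximum of $V$.

*Item 2.* Theorem 1 gives $\lambda^\star\ge\lambda_\mu$, and item 1 gives $\lambda^\star\le2\mu$. To see that $\lambda^\star\le1$, take $p=(a,1-a)$ and the linear cost $\mathsf F(x)=-\sum_jx_j\ln p_j$. The energy has every margin $\mu\le1$. Here $E=D_{\rm KL}(\cdot\|p)$ and $x(t)=p+e^{-t}(x(0)-p)$. Starting from $x(0)=(1,0)$, we get $E(t)/E(0)\to e^{-t}$ as $a\to0$, for each fixed $t$.

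*A family of costs.* Items 3 and 4 use the following construction. Let $p$ be a positive probability vector, let $G\ge0$ be convex and $C^1$ with $G(p)=0$, and let $0<\xi<\min_jp_j$. Let $h_\xi(u)$ equal $u\ln u$ for $u\ge\xi$, continued by its tangent line for $u<\xi$. The cost
$$\mathsf F(x)=G(x)-\mu\sum_jx_j\ln p_j-(1-\mu)\sum_jh_\xi(x_j)$$
is $C^1$, and its energy is
$$V(x)=\mu D_{\rm KL}(x\|p)+G(x)+(1-\mu)\sum_j\bigl(x_j\ln x_j-h_\xi(x_j)\bigr).$$
The last sum is convex and nonnegative, and vanishes when all $x_j\ge\xi$. So $V$ has margin $\mu$, minimizer $p$ and minimum $0$. Where all $x_j>\xi$,
$$E=\mu D_{\rm KL}(x\|p)+G,\qquad S_j=Z^{-1}x_j^{1-\mu}p_j^\mu e^{-g_j},\tag{13}$$
with $g=\nabla G(x)$ and $Z$ the normalizing sum.

*Item 3.* If $(1,\lambda)$ were admissible, then $\dot E(0)\le-\lambda E(0)$ at every initial point with positive entries. Take $p=(\frac12,\frac12)$, $G=0$, $x(0)=(a,1-a)$ and $\xi<a<\frac12$. By (6) and (13),
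$$\dot E(0)=-\mu(S_1-a)\ln\frac{1-a}{a},\qquad S_1=O(a^{1-\mu}).$$
As $a\to0$ we get $\dot E(0)\to0$, whereas $E(0)\to\mu\ln2$. This is a contradiction.

*Item 4.* Let $T=\mu^{-1}\ln(1/(7\mu))$. For every $N\ge1$ we construct a trajectory with $E(0)>0$ and
$$E(NT)\ge\tfrac1{10}(\mu/2)^{N-1}E(0).\tag{14}$$
Every admissible pair then satisfies $Ce^{-\lambda NT}\ge\frac1{10}(\mu/2)^{N-1}$. Letting $N\to\infty$ gives $\lambda\le\ln(2/\mu)/T$. Taking $N=1$ and $\lambda\ge\mu$ gives $C\ge1/(70\mu)$. It remains to prove (14).

Index the coordinates by $0,\dots,N$. Choose $a>0$ so small that $1-2a-\sqrt{2a}\ge e^{-\mu}$, and set
$$p_j=a(\mu/2)^{j-1}\quad(1\le j\le N),\qquad P=\sum_{j\ge1}p_j\le2a\le\tfrac12,\qquad p_0=1-P.$$
With $\rho_j=x_j/p_j$ and $z_j=1-\rho_j$, define
$$\chi(u)=\int_0^u\min\{1,4r_+\}\,dr,\qquad G(x)=\mu\sum_{j=1}^{N-1}p_j\,\chi\bigl(z_j-\tfrac12z_{j+1}\bigr).$$
This $G$ is convex, $C^1$, nonnegative and zero at $p$. Start from $\rho_j(0)=2^{-1/\mu}$ for $j\ge1$, with the remaining mass on coordinate $0$. Choose $\xi$ smaller than every $p_j$ and every $e^{-NT}x_j(0)$. By (5), formula (13) holds throughout $[0,NT]$.

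We first bound $E(0)$ and $Z$. At time zero,
$$\sum_{j\ge1}p_j\psi(\rho_j)\le P,\qquad p_0\psi(\rho_0)\le\frac{P^2}{2p_0}\le\frac P2,\qquad G\le\frac{\mu P}2.$$
Hence $E(0)\le4\mu a$. Since $E$ is nonincreasing, (8) gives $|x_0(t)-p_0|\le\sqrt{2a}$. Thus $x_0(t)$ and $p_0$ are both at least $e^{-\mu}$. As $g_0=0$, it follows that $Z\ge x_0^{1-\mu}p_0^\mu\ge e^{-\mu}$.

For $1\le j\le N-1$, write $c_j=\chi'(z_j-\frac12z_{j+1})\in[0,1]$, and set $c_0=c_N=0$. For $j\ge1$ we have $g_j=c_{j-1}-\mu c_j$. The variable $\omega_j=\rho_j^\mu$ therefore satisfies $\omega_j(0)=\frac12$ and
$$\dot\omega_j=\mu\bigl(e^{-g_j}/Z-\omega_j\bigr)\le\mu\bigl(e^{2\mu-c_{j-1}}-\omega_j\bigr).\tag{15}$$

We show by induction on $j\ge1$ that $\rho_j\le\frac14$ on $[0,jT]$. First, $\omega_j\le\frac12$ on $[0,(j-1)T]$. For $j=1$ this is the initial condition. For $j\ge2$, the induction hypothesis gives $z_{j-1}-\frac12z_j\ge\frac14$ on that interval, so $c_{j-1}=1$. The assertion then follows from (15) and $e^{2\mu-1}\le e^{-5/7}<\frac12$.

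Next, for $0\le r\le T$, (15) gives
$$\omega_j\bigl((j-1)T+r\bigr)\le e^{2\mu}-\bigl(e^{2\mu}-\tfrac12\bigr)e^{-\mu r}\le e^{2\mu}\bigl(1-\tfrac72\mu\bigr)\le e^{-3\mu/2}\le4^{-\mu}.$$
Since also $\frac12\le4^{-\mu}$, the induction is complete.

Finally, $E(NT)\ge\mu p_N\psi(\frac14)\ge\frac25\mu a(\mu/2)^{N-1}$. Together with $E(0)\le4\mu a$, this proves (14). $\blacksquare$

### Proof of Corollary 1

The function $\mathsf F-\varepsilon_c\mathsf H$ is convex if, at every $x$ with positive entries,
$$v^\top\nabla^2\mathsf F(x)v\ge-\varepsilon_c\sum_i\frac{v_i^2}{x_i}\qquad\text{whenever }\sum_iv_i=0.\tag{16}$$
For such $v$ we have $\sum_iv_i^2/x_i\ge\|v\|_1^2\ge2\|v\|_2^2$.

*Item 1.* The left side of (16) is $-\beta\sum_u(\Pi v)_u^2/(\Pi x)_u$. By the Cauchy–Schwarz inequality, $(\Pi v)_u^2/(\Pi x)_u\le\sum_i\pi^i(u)v_i^2/x_i$. Summing over $u$ gives (16).

*Item 2.* Let $Y$ and $X$ be the functions $\sum_iv_i\ln\pi^i$ and $\ln p_x+s$, each centered under $p_x$. The first two derivatives of $p_x$ in direction $v$ are $p_xY$ and $p_x(Y^2-\mathbb E_{p_x}Y^2)$. Hence
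$$v^\top\nabla^2\mathsf F(x)v=\mathbb E_{p_x}\bigl[Y^2(1+X)\bigr].$$
Up to a constant, $X$ is a convex combination of the functions $\ln\pi^i+s$, so $X\ge-R$. Up to a constant, $Y$ is $\|v\|_1/2$ times a convex combination of the functions $\ln(\pi^i/\pi^j)$. Therefore $\mathbb E_{p_x}Y^2\le(\operatorname{osc}Y)^2/4\le D^2\|v\|_1^2/16$, and (16) follows.

*Item 3.* The left side of (16) is at least $-\alpha_+\|v\|_2^2\ge-\frac12\alpha_+\sum_iv_i^2/x_i$. $\blacksquare$
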